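# Sparser projections scale better: the sharp reduced dimension of the randomized misfit approach for an elliptic inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized misfit approach replaces a misfit vector of length $N$ by $n$ random combinations of its entries. This paper asks which random projections keep the misfit accurate for all admissible parameters at once, with $n$ independent of $N$. The question is answered for heat conduction with bounded measurable log conductivity. The uniform error is determined up to constants in terms of $n$, $N$, the noise level and the sparsity of the projection. Dense projections need $n$ of order $1$, $\log N$ and $N^{1/3}$ in one, two and three dimensions. No isotropic Johnson–Lindenstrauss transform with bounded fourth moments has slower growth in $N$. Very sparse projections do: with $m$ nonzero entries per row, the last two orders become $\log m$ and $m^{1/2}$. Plain subsampling is therefore data-scalable, and its dependence on the noise level is optimal among all linear sketches.

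*Keywords:* random projections, PDE-constrained inverse problems, discrepancy principle, subsampling, De Giorgi estimates, homogenization.

## 1. Introduction

The cost of a large inverse problem governed by a PDE is measured in PDE solves, and it tends to grow with the amount of data. The randomized misfit approach (RMA) of Le, Myers, Bui-Thanh and Nguyen [1] limits this growth by projecting the misfit vector from $\mathbb R^N$ to $\mathbb R^n$. The method is *data-scalable* if $n$ need not grow with $N$.

In [1], all subgaussian projections are treated alike, and sparsity serves to save arithmetic. Subsampling is set aside because it does not preserve the length of an arbitrary vector. The underlying error estimate concerns one fixed parameter. A reconstruction, however, depends on the projection. A guarantee that covers every prior and every solver needs an estimate that is uniform in the parameter. We ask whether the choice of projection matters for such an estimate.

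For the heat conduction model of [1], it decides whether the method is data-scalable. Let $\sigma$ be the noise level, $\varepsilon$ the tolerated relative error in the misfit, and $m$ the mean number of nonzero entries in a row. The necessary and sufficient order of $n$ is as follows.

| projection | 1D | 2D | 3D |
|---|---|---|---|
| $nm\ge N$ (dense) | $\varepsilon^{-2}\sigma^{-1}$ | $(\varepsilon\sigma)^{-2}\log(eN\sigma^2)$ | $(\varepsilon\sigma)^{-2}N^{1/3}$ |
| $nm\le N$ (very sparse) | $\varepsilon^{-2}\sigma^{-1}$ | $(\varepsilon\sigma)^{-2}\log(em/\varepsilon)$ | $(\varepsilon\sigma)^{-3}m^{1/2}$ |

Subsampling is the second row with $m=1$.

Thus a projection with a given number of rows gets worse as it reads more of the data. Informally, a rough conductivity can imprint small ripples on the temperature. If the ripples follow the signs of a dense row, that row amplifies them. A row with few entries cannot do so, and elliptic regularity prevents the temperature from hiding large features between those entries.

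### 1.1 State of the art and contributions

Sketching theory for PDE inverse problems includes structured embeddings for linearized problems [2] and conditioning of subsampled Hessians [3]. Exact identifiability from random measurements is known for finite-dimensional analytic models [4]. Here the parameter set is infinite-dimensional, the forward map is not linearized, and the data are noisy.

For a general set, Gordon's theorem [5] bounds the distortion of a Gaussian projection by the Gaussian width. Sparse counterparts for sets and subspaces [6, 7, 8] study how much sparsity is compatible with comparable guarantees. They do not describe the improvement found here, which occurs when most columns of the projection vanish.

The closest precedent is due to Hinrichs, Krieg, Novak, Prochno and Ullrich [9]. They show that Gaussian measurements are useless on an ellipsoid whose semi-axes are not square summable, such as an $H^1$ ball in dimension two or more. Random point values, on the other hand, work well for Sobolev classes of continuous functions [10].

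This paper makes three contributions.

1. The temperature fields are shown to behave, for sketching, like a Lipschitz ball, although they need not be Lipschitz.
2. Matching upper and lower bounds are proved for every sparsity between subsampling and dense projection, with no logarithmic gap. This is the main result.
3. The obstruction is extended to general Johnson–Lindenstrauss transforms, and is shown to affect actual RMA reconstructions.

Several proof ideas are borrowed. The approximation of matrix conductivities by scalar ones is due to Marino and Spagnolo [11]. The logarithm in two dimensions is that of the Ajtai–Komlós–Tusnády theorem [12], and we reach it by Lipschitz truncation as in [13]. The upper bound uses Catoni's Gaussian smoothing argument, as presented in [14], and a level-set decomposition of the kind common for sparse matrices (see [8]).

Section 2 sets up the problem. Section 3 proves the main result, Theorem 1, and derives its consequences. Section 4 discusses limitations and open questions.

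## 2. The randomized misfit approach for the heat conduction problem

Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, let $\Gamma_R$ be one face, and let $Bi>0$. The log conductivity belongs to
$$\mathcal U=\{u\in L^\infty(\Omega):\|u\|_\infty\le\bar u\}.$$
The temperature $w=w(u)\in H^1(\Omega)$ solves
$$\int_\Omega e^u\nabla w\cdot\nabla v+Bi\int_{\partial\Omega\setminus\Gamma_R}wv=\int_{\Gamma_R}v\qquad\text{for all }v\in H^1(\Omega).\tag{1}$$
We call $u$ *regular* if $u\in C^1(\overline\Omega)$ and $\|u\|_\infty<\bar u$.

Let $\mathcal Q_l$ be the family of dyadic cubes of side $2^{-l}$. The observation points $x_1,\dots,x_N$ are the centres of the cubes in $\mathcal Q_J$, so $N=2^{Jd}$. Functions are identified with their values at these points when needed, and
$$\langle v,v'\rangle=\frac1N\sum_jv_jv_j',\qquad \|v\|^2=\langle v,v\rangle .$$
The data are $y=w(u^\dagger)+\eta$ with $u^\dagger\in\mathcal U$ and $\eta=\sigma z$. Here $0<\sigma\le1$ and $z$ is a standard Gaussian vector.

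We consider two kinds of projection, each with $n\le N$ independent rows that are independent of $z$.

* **Independent entries.** Let $1\le s\le N$ and $m=N/s$. The rows are
$$X_i(v)=m^{-1/2}\sum_j\beta_{ij}\xi_{ij}v_j .$$
The $\beta_{ij}$ are Bernoulli with mean $1/s$. The $\xi_{ij}$ are copies of a symmetric subgaussian variable of variance one. All are independent. This includes the six distributions tested in [1].
* **Subsampling.** Here $X_i(v)=v_{j_i}$ with $j_i$ uniform, and we set $m=1$.

Put
$$\|v\|_S^2=\frac1n\sum_iX_i(v)^2,\qquad \Delta(v,v')=\frac1n\sum_iX_i(v)X_i(v')-\langle v,v'\rangle .$$
The full and reduced discrepancies are
$$\tau(u)=\sigma^{-2}\|y-w(u)\|^2,\qquad\tau'(u)=\sigma^{-2}\|y-w(u)\|_S^2 .$$
Morozov's principle asks for $\tau\approx1$.

The *uniform distortion* $D$ is the least number such that
$$|\tau'(u)-\tau(u)|\le D\,\tau(u)\qquad\text{for all }u\in\mathcal U .$$
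If $D\le\varepsilon<1$, then every $u\in\mathcal U$, however computed, satisfies $\tau\in[\tau'/(1+\varepsilon),\tau'/(1-\varepsilon)]$. This is the conclusion of the statistical Morozov principle [1, Theorem 2].

For $t\ge1$ define
$$\Lambda_1(t)=1,\qquad\Lambda_2(t)=\log(et),\qquad\Lambda_3(t)=t^{1/3},$$
and let $\Lambda_d(t)=1$ for $t<1$. We will compare $D$ with
$$\mathcal E=\sqrt{\frac kn\,\Lambda_d\Big(\frac Mk\Big)},\qquad k=\sigma^{-d},\qquad M=\min\{N,nm\}.\tag{2}$$
The number $M$ is the order of the number of data that the projection reads.

## 3. An analysis of the uniform distortion

Constants $c,C$ depend only on $d$, $\bar u$, $Bi$ and the law of $\xi$. In lower bounds they may also depend on the regular conductivity involved.

We write $Z\preceq a$ if $\|Z\|_{L^q(\mathbb P)}\le C_qa$ for every $q\ge1$. The letter $Y$ denotes a random variable with $Y\preceq1$. It may change from line to line, but never depends on the function being estimated. Products of boundedly many such variables, and power means of them, are again of this kind.

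Three standard tools are used.

**(T1) Rosenthal's inequality** [15]. For independent Hilbert-valued $W_i$ and $q\ge2$,
$$\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|_{L^q}\le C_q\Big(\sum_i\mathbb E|W_i|^2\Big)^{1/2}+C_q\Big(\sum_i\mathbb E|W_i|^q\Big)^{1/q}.$$
In particular, suppose there are $n\ge\kappa$ terms and $\mathbb E|W_i|^q\le C_q/\kappa$ for all $q\ge1$. Then the centred sum is $\preceq\sqrt{n/\kappa}$, and $\sum_i|W_i|\preceq n/\kappa$.

**(T2) Gaussian comparison** [16, Lemma 4.6]. The $L^q$ norm of a seminorm of $(\xi_j)$ is at most $C$ times its value for standard Gaussians. In a Hilbert space, $|\sum_j\xi_jv_j|\preceq(\sum_j|v_j|^2)^{1/2}$.

**(T3) Decoupling** [17, Theorem 8.11]. For independent centred $\zeta_j$, an independent copy $\zeta'$, and vectors $a_{jl}$ in a normed space,
$$\Big\|\sum_{j\ne l}a_{jl}\zeta_j\zeta_l\Big\|_{L^q}\le4\Big\|\sum_{j,l}a_{jl}\zeta_j\zeta_l'\Big\|_{L^q}.$$

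### 3.1 The set of temperature fields

We first show that temperatures oscillate like Lipschitz functions on average.

**Lemma 1.** *The set $w(\mathcal U)$ is relatively compact in $C(\overline\Omega)$. There is $p>2$ such that, for all $w\in w(\mathcal U)$ and $l\ge0$,*
$$o_l(w):=\Big(2^{-ld}\sum_{Q\in\mathcal Q_l}(\operatorname{osc}_{\overline Q}w)^p\Big)^{1/p}\le C2^{-l}.$$

*Proof.* The form in (1) is coercive, so $\|w\|_{H^1}\le C$. For $d=1$ we have $|e^uw'|=1$, and the lemma follows. Let $d\ge2$.

Testing with the negative part of $w$ gives $w\ge0$. For $t\ge0$, let $\varphi(t)$ be the surface measure of $\{w>t\}\cap\partial\Omega$, and test with $v=(w-t)_+$. The trace embedding $H^1(\Omega)\subset L^4(\partial\Omega)$ gives
$$\|v\|_{L^4(\partial\Omega)}^2\le C\int_{\Gamma_R}v\le C\|v\|_{L^4(\partial\Omega)}\varphi(t)^{3/4}.$$
Hence $\varphi(t')\le C(t'-t)^{-4}\varphi(t)^3$ for $t'>t$. Stampacchia's iteration lemma [18, Chapter II, Lemma B.1] yields $w\le C$ on $\partial\Omega$.

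The functional $v\mapsto\int e^u\nabla w\cdot\nabla v$ is therefore bounded by $C\|v\|_{L^1(\partial\Omega)}$. It vanishes on constants, so the trace and Poincaré inequalities bound it by $C\|\nabla v\|_{L^1(\Omega)}$. By Hahn–Banach it equals $\int\mathbf b\cdot\nabla v$ with $\|\mathbf b\|_\infty\le C$.

Repeated reflection in the faces gives $\operatorname{div}(e^u\nabla w)=\operatorname{div}\mathbf b$ on $\mathbb R^d$. Interior estimates now apply. The De Giorgi–Nash Hölder estimate [19, Theorem 8.24] gives compactness. Meyers' theorem [20] bounds $\nabla w$ in $L^p_{\rm loc}$ for some $p>2$. Local boundedness [19, Theorem 8.17] and Poincaré's inequality give
$$\operatorname{osc}_{\overline Q}w\le C2^{-l}\Big(1+\frac1{|Q^*|}\int_{Q^*}|\nabla w|^2\Big)^{1/2},$$
where $Q^*$ is a fixed dilate of $Q$. Raise this to the power $p$, apply Jensen's inequality, and sum using the bounded overlap of the $Q^*$. ∎

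Conversely, every small Lipschitz perturbation on a suitable ball is nearly attainable. Given a ball $B\Subset\Omega$, let $\mathcal L_\rho$ be the set of $1$-Lipschitz functions $g$ that vanish outside $B$ and satisfy $|g|\le\rho$.

**Lemma 2.** *Let $u_0$ be regular. There are a ball $B$ and $\theta_0>0$ with the following property. For $0<\theta\le\theta_0$ and $g\in\mathcal L_1$, the function $w(u_0)+\theta g$ is a uniform limit of temperatures $w(u)$ with $u\in\mathcal U$ and $\|u-u_0\|_\infty\le C\sqrt\theta$.*

*Proof.* The function $w_0=w(u_0)$ is nonconstant and is $C^1$ in $\Omega$. Choose $B$ on which $|\nabla w_0|\ge c$. On $B$ put $\mathbf p=\nabla(w_0+\theta g)$, $\mathbf q=-\theta\nabla g$ and
$$E=\frac{\mathbf q\mathbf p^\top+\mathbf p\mathbf q^\top}{|\mathbf p|^2}-\frac{(\mathbf p\cdot\mathbf q)\,\mathbf p\mathbf p^\top}{|\mathbf p|^4}.$$
Set $E=0$ elsewhere. Then $E$ is symmetric, $|E|\le C\theta$, and $E\mathbf p=\mathbf q$. With the matrix conductivity $A=e^{u_0}(I+E)$, the function $w_0+\theta g$ has the same flux and boundary values as $w_0$. It therefore solves (1) with $A$ in place of $e^u$.

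The dyadic averages of $A$ converge boundedly almost everywhere, so their solutions converge to $w_0+\theta g$ in $H^1$. On a small dyadic cube, write the eigenvalues of the average as $\lambda(1-t_i^2)$, where $\lambda$ is the largest. Then $0\le t_i\le C\sqrt\theta$ and $|\log\lambda-u_0|\le C\theta$ on the cube. In the corresponding orthonormal coordinates, let
$$a(x)=\lambda\prod_i\big(1+t_i\,\mathrm{sq}(x^i)\big),$$
where $\mathrm{sq}$ is the periodic square wave with values $\pm1$ and mean zero.

The $i$th cell problem for $a$ has a solution depending only on $x^i$. Its flux is $\lambda(1-t_i^2)\prod_{l\ne i}(1+t_l\,\mathrm{sq}(x^l))\,\mathbf e_i$. Thus the homogenized matrix is $\lambda\operatorname{diag}(1-t_i^2)$.

Use $a(x/\delta)$ on each cube and let $\delta\to0$. H-convergence is local and independent of boundary conditions [21, Chapter 1]. Hence the solutions converge weakly in $H^1$ to the solution for the averaged matrix. Moreover $|\log a(\cdot/\delta)-u_0|\le C\sqrt\theta$, so these conductivities are admissible when $\theta_0$ is small. A diagonal sequence of temperatures converges in $L^2$, and hence uniformly by Lemma 1. ∎

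### 3.2 Validity of the RMA solution

For a set $Q$ define
$$\mu_i(Q)=\frac1m\sum_{x_j\in Q}\beta_{ij}\xi_{ij}^2,\qquad R_i(Q)=\frac1m\sum_{x_j\in Q}\beta_{ij},\qquad R_i=R_i(\Omega).$$
For subsampling, both measures are the point mass at $x_{j_i}$. Write $\mu(v)=\int v\,d\mu$ and $|\mu|=\mu(\Omega)$. By (T1) and Cauchy–Schwarz,
$$|\mu_i|+R_i\preceq1,\qquad X_i(v)^2\le mR_i\,\mu_i(v^2).\tag{3}$$

Call a random nonnegative measure on the grid *balanced* if its law is permutation invariant and its mass is $\preceq1$. Both $\mu_i$ and $R_i(\cdot)$ are balanced. For a balanced $\mu$ and $Q\in\mathcal Q_l$,
$$\mathbb E\mu(Q)^q\le\mathbb E\big[\mu(Q)|\mu|^{q-1}\big]=2^{-ld}\,\mathbb E|\mu|^q\le C_q2^{-ld}.\tag{4}$$

We begin with a single pair of levels $l\le l'\le J$. Put
$$\kappa=2^{ld},\qquad T=2^{l'-l},\qquad\Lambda=\Lambda_d(T^d).$$
Let $V$ be the space of functions that are constant on the cubes of $\mathcal Q_{l'}$. On $Q\in\mathcal Q_l$, a function $h\in V$ has values $h_\alpha$ indexed by $\alpha\in\{1,\dots,T\}^d$. With $\alpha\sim\alpha'$ denoting nearest neighbours, set
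$$\|h\|_Q^2=T^{-d}\Big(\sum_\alpha h_\alpha^2+T^2\sum_{\alpha\sim\alpha'}(h_\alpha-h_{\alpha'})^2\Big),\qquad [h]_Q=\|h\|_Q+\max_Q|h|,$$
$$\|h\|_H^2=\frac1\kappa\sum_Q\|h\|_Q^2,\qquad[h]_t=\Big(\frac1\kappa\sum_Q[h]_Q^t\Big)^{1/t}.$$
The discrete product rule gives $\|fh\|_Q\le2[f]_Q[h]_Q$.

The discrete cosine basis diagonalizes $\|\cdot\|_Q^2$. Its elements are bounded by $2^{d/2}$, and the eigenvalue at frequency $\omega\in\{0,\dots,T-1\}^d$ is at least $1+|\omega|^2$. Since $\sum_\omega(1+|\omega|^2)^{-1}\le C\Lambda$, point evaluations have dual norms
$$\|\delta_x\|_{Q*}\le C\sqrt\Lambda\quad(x\in Q),\qquad\|\delta_x\|_{H*}\le C\sqrt{\kappa\Lambda}.\tag{5}$$
By (T2), applied conditionally on $\beta$, it follows that $\|X_i\|_{H*}\preceq\sqrt{\kappa\Lambda}$.

**Lemma 3.** *Fix $t>2$ and suppose $\kappa\le n$. The following bounds hold for all $f,h\in V$.*

*(i) If $\nu$ is the centred average of $n$ independent copies of a balanced measure, then*
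$$|\nu(fh)|\le Y\sqrt{\kappa\Lambda/n}\;[f]_2[h]_t .$$

*(ii) For independent entries, let $X'$ be an independent copy of $X$, with associated measures $R_i'$. Put*
$$\mathcal B(f,h)=\frac1n\sum_iX_i(f)X_i'(h),\qquad|f|_*^2=[f]_2^2+\frac1n\sum_iR_i'X_i(f)^2 .$$
*Then $|\mathcal B(f,h)|\le Y\sqrt{\kappa\Lambda/n}\;|f|_*[h]_t$.*

*Proof.* (i) By (4), (5) and (T1), we have $\kappa\|\nu|_Q\|_{Q*}\preceq\sqrt{\kappa\Lambda/n}$. Also
$$|\nu(fh)|\le2\sum_Q[f]_Q[h]_Q\|\nu|_Q\|_{Q*}.$$
Apply Hölder's inequality with exponents $2$, $t$ and $2t/(t-2)$.

(ii) Given $X$ and $\beta'$, the supremum over $|f|_*\le1$ and $[h]_t\le1$ is a seminorm of $\xi'$. By (T2) we may take $\xi'$ Gaussian.

For a nonempty family $A\subset\mathcal Q_l$, identified with its union, define
$$Z_A(f)=\sup\{\sqrt n\,\mathcal B(f,h):\ h=0\text{ off }A,\ [h]_Q\le1\text{ for all }Q\},$$
$$v_A(f)^2=\frac1n\sum_iR_i'(A)X_i(f)^2,\qquad \mathrm{tr}_A=\frac1n\sum_iR_i'(A)\|X_i\|_{H*}^2 .$$
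Let $|A|$ be the number of cubes in $A$, and let $\mathbb E'$ denote expectation in $\xi'$. Each Gaussian variable in the supremum has variance at most $v_A(f)^2$. By (5),
$$\mathbb E'Z_A(f)\le C\sqrt\Lambda\sum_{Q\in A}v_Q(f)\le C\sqrt{\Lambda|A|}\,v_A(f).$$
Gaussian concentration therefore gives, for $\lambda>0$,
$$\log\mathbb E'e^{\lambda Z_A(f)}\le\lambda^2v_A(f)^2+C_0\Lambda|A| .$$

Fix $\vartheta\in(1/t,1/2)$. Put $\alpha=|A|/\kappa$ and $\lambda=\sqrt{\kappa\Lambda}\,\alpha^\vartheta$. Let $\pi_f$ be the Gaussian measure on $(V,\|\cdot\|_H)$ with mean $f$ and covariance $\lambda^{-2}I$. Then
$$\Xi_A=\int\exp\big(\lambda Z_A(\phi)-\lambda^2v_A(\phi)^2-C_0\Lambda|A|\big)\,d\pi_0(\phi)$$
has expectation at most one.

The function $Z_A$ is convex, and $\int v_A^2\,d\pi_f=v_A(f)^2+\lambda^{-2}\mathrm{tr}_A$. The relative entropy of $\pi_f$ with respect to $\pi_0$ is $\lambda^2\|f\|_H^2/2$. Changing measure to $\pi_f$ and applying Jensen's inequality gives, simultaneously for all $f$,
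$$\log\Xi_A\ge\lambda Z_A(f)-\lambda^2v_A(f)^2-\mathrm{tr}_A-C_0\Lambda|A|-\tfrac12\lambda^2\|f\|_H^2 .$$
For $|f|_*\le1$ this yields
$$Z_A(f)\le\lambda+\lambda^{-1}\big(C_0\Lambda|A|+\mathrm{tr}_A+\log\Xi_A\big).\tag{6}$$

Each term in the bracket is at most $Y\lambda^2$, simultaneously for all $A$.

* The first satisfies $\Lambda|A|\le\lambda^2$, because $2\vartheta<1$.
* For the second, independence, (4) and (T1) give $\mathrm{tr}_Q\preceq\Lambda$. Hölder's inequality then gives $\mathrm{tr}_A=\sum_{Q\in A}\mathrm{tr}_Q\le Y\kappa\Lambda\alpha^{2\vartheta}$.
* For the third, $\Xi=\sum_A(e^2\kappa/|A|)^{-|A|}\,\Xi_A$ has expectation at most $\sum_{j\ge1}e^{-j}<1$. Hence $\log^+\Xi\preceq1$. Since $\lambda^2\ge1$, we get $\log\Xi_A\le\log^+\Xi+\kappa\alpha\log(e^2/\alpha)\le Y\lambda^2$.

Thus $Z_A(f)\le Y\sqrt{\kappa\Lambda}\,(|A|/\kappa)^\vartheta$.

Finally, let $[h]_t\le1$. Put $A_0=\{Q:[h]_Q\le1\}$ and $A_j=\{Q:2^{j-1}<[h]_Q\le2^j\}$ for $j\ge1$. Then $|A_j|/\kappa\le2^{-(j-1)t}$, and
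$$\sqrt n\,|\mathcal B(f,h)|\le\sum_{j\ge0}2^jZ_{A_j}(f)\le Y\sqrt{\kappa\Lambda}\sum_{j\ge0}2^{j-(j-1)t\vartheta}.$$
The series converges because $t\vartheta>1$. ∎

We now sum over the scales. Let
$$\mathcal F=\{f\in C(\overline\Omega):\ \|f\|\le1,\ o_l(f)\le2^{-l}/\sigma\text{ for all }l\ge0\}.$$

**Proposition 1.** *If $\mathcal E\le1$, then*
$$\sup_{f\in\mathcal F}\big(|\Delta(f,f)|+|\Delta(z,f)|+|\langle z,f\rangle|\big)\preceq\mathcal E,\qquad|\Delta(z,z)|+\big|\|z\|^2-1\big|\preceq n^{-1/2}.$$

*Proof.* We have $k\le n\le M\le N$. Let $a$ and $L$ be the largest integers with $2^{ad}\le k$ and $2^{Ld}\le M$. Then $a\le L\le J$.

*Step 1: decomposition.* Let $P_l$ average the grid values over each cube of $\mathcal Q_l$. For $f\in\mathcal F$ put
$$f_{-1}=0,\qquad f_b=P_bf\ \ (0\le b\le a),\qquad f_{a+1}=P_Lf,\qquad h_b=f_b-f_{b-1}.$$
At stage $b\le a$ we use the levels $(l,l')=(b,b)$. At stage $a+1$ we use $(a,L)$. Write $\kappa^{(b)},\Lambda^{(b)}$ for the corresponding values of $\kappa,\Lambda$.

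Define $t>2$ by $1/t=3/8+1/(4p)$. In the norms of stage $b$,
$$[f_b]_2+[f_{b-1}]_2\le C,\qquad[h_b]_t\le C2^{(a-b)/4}.\tag{7}$$
For $b=0$ this is immediate. For $1\le b\le a$, interpolate between $[h_b]_2\le2$ and $[h_b]_p\le2o_{b-1}(f)\le C2^{a-b}$. For $b=a+1$, the averages of $f$ on two adjacent cubes differ by at most the sum of its oscillations on their closures. Hence
$$[h_{a+1}]_p\le C\big(o_a(f)+2^{L-a}o_L(f)\big)\le C,$$
which gives both bounds in (7). Since $d/2>1/4$,
$$\sum_{b=0}^{a+1}2^{(a-b)/4}\sqrt{\kappa^{(b)}\Lambda^{(b)}/n}\le C\mathcal E.\tag{8}$$

*Step 2: diagonal terms.* We have $f_b^2=\sum_{j\le b}(f_j+f_{j-1})h_j$. For any $\nu$ as in Lemma 3(i), estimates (7) and (8) give
$$\sup_{f,b}|\nu(f_b^2)|\preceq\mathcal E.\tag{9}$$
Let $Z=\sup_{f,b}|\Delta(f_b,f_b)|$. Taking $\nu$ to be the centred average of the $\mu_i$ bounds the diagonal part of $\Delta$. For subsampling there is no other part, so $Z\preceq\mathcal E$.

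*Step 3: off-diagonal terms.* For independent entries, (T3) reduces the remaining part to $\sup_{f,b}|\mathcal B(f_b,f_b)|$. We first bound $|f_b|_*$.

The binomial variable $mR_i'$ satisfies $\mathbb P(mR_i'\ge x)\le(em/x)^x\le e^{-x}$ for $x\ge8m$. Hence the measures
$$\tilde\mu_i=mR_i'\mathbf 1_{\{R_i'>8\}}R_i\,\mu_i$$
are balanced. Split the rows according to whether $R_i'\le8$. By (3) and (9),
$$\frac1n\sum_iR_i'X_i(f_b)^2\le8(1+Z)+\frac1n\sum_i\tilde\mu_i(f_b^2)\le8(1+Z)+Y .$$

Now write
$$\mathcal B(f_b,f_b)=\sum_{j\le b}\mathcal B(f_j,h_j)+\sum_{j\le b}\mathcal B(h_j,f_{j-1}).$$
By Lemma 3(ii), (7) and (8), the first sum has modulus at most $Y\mathcal E\sqrt{1+Z}$. The second obeys the same bound with $X$ and $X'$ exchanged. Cauchy–Schwarz gives
$$\|Z\|_{L^q}\le C_q\mathcal E\,(1+\|Z\|_{L^q})^{1/2}.$$
The left side is finite and $\mathcal E\le1$. Therefore $Z\preceq\mathcal E$.

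*Step 4: the finest scales.* Let $\tilde f=f-P_Lf$. We claim that
$$\|\tilde f\|+\|\tilde f\|_S\le Y\mathcal E.\tag{10}$$
If $M=N$, then $\tilde f$ vanishes on the grid. Otherwise $M=nm$, and
$$m\,o_L(f)^2\le C\frac Mn\Big(\frac kM\Big)^{2/d}=C\frac kn\Big(\frac Mk\Big)^{1-2/d}\le C\mathcal E^2 .$$
This bounds $\|\tilde f\|\le o_L(f)$.

For $Q\in\mathcal Q_L$, put $U_i=mR_i(Q)+m\mu_i(Q)$. A row selects on average at most $2^d/n$ points of $Q$, so (T1) gives $\mathbb EU_i^q\le C_q/n$. For independent entries,
$$mR_i\,\mu_i(Q)\le U_i\big(U_i+R_i(\Omega\setminus Q)\big),$$
and $R_i(\Omega\setminus Q)\preceq1$ is independent of $U_i$. Thus $\mathbb E(mR_i\mu_i(Q))^q\le C_q/n$. The same bound is immediate for subsampling.

By (T1), $\sum_imR_i\mu_i(Q)\preceq1$. Using (3) and Hölder's inequality with exponent $p/2>1$, we get
$$\|\tilde f\|_S^2\le\frac1n\sum_{Q\in\mathcal Q_L}(\operatorname{osc}_{\overline Q}f)^2\sum_imR_i\mu_i(Q)\le Y\frac{2^{Ld}}n\,o_L(f)^2\le Y\mathcal E^2 .$$
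This proves (10).

*Step 5: the noise.* Given $X_i$, the variable $X_i(z)$ is Gaussian with variance $|\mu_i|$. Hence $X_i(z)\preceq1$. Applying (T1) conditionally on $z$ gives $|\Delta(z,z)|\preceq n^{-1/2}$. Also $|\|z\|^2-1|\preceq N^{-1/2}$.

Use the norm $H$ of the last stage, for which $\|P_Lf\|_H\le C$ and $\kappa\Lambda\le Cn\mathcal E^2$. By (5), $\|\langle z,\cdot\rangle\|_{H*}\preceq\mathcal E\sqrt{n/N}$. Given $z$, the functional $\Delta(z,\cdot)$ is the centred average of the independent vectors $X_i(z)X_i$. Their dual norms are $\preceq\sqrt n\,\mathcal E$, so (T1) gives $\|\Delta(z,\cdot)\|_{H*}\preceq\mathcal E$.

The proposition is now proved with $P_Lf$ in place of $f$. The full and reduced norms of $z$ and $P_Lf$ are at most $Y$. By (10) and Cauchy–Schwarz, every term involving $\tilde f$ is at most $Y\mathcal E$. ∎

All the probabilistic lower bounds come from the next lemma.

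**Lemma 4.** *Let $1\le M\le N$ and $M^{-1/d}\le\rho\le1$. Suppose a random linear functional $\ell$ on $\mathbb R^N$ satisfies, for all $v$,*
$$\mathbb E\ell(v)^2=\|v\|^2,\qquad\mathbb E\ell(v)^4\le K\big(\|v\|^2+\|v\|_\infty^2/M\big)^2.\tag{11}$$
*If $N\ge N_0(B)$, then with probability at least $c$,*
$$\sup_{g\in\mathcal L_\rho}\ell(g)\ge c\,\rho^{1-d/2}\Lambda_d(M\rho^d)^{1/2}.$$
*Here $c>0$ depends only on $d$, $B$ and $K$.*

*Proof.* Regard $\Omega$ as a torus. Fix a nonzero smooth cutoff $0\le\chi\le1$ supported in $B$. For $N\ge N_0$ we have $\|\chi\|\ge c$.

Let $T=\lceil M^{1/d}/2\rceil$. Let $\Phi$ be the Fejér kernel with coefficients $\hat\Phi(\omega)=\prod_i(1-|\omega_i|/T)_+$. Define
$$\hat G(\omega)=\frac{\hat\Phi(\omega)}{\rho^{-2}+4\pi^2|\omega|^2},\qquad\phi(x)=\ell\big(\chi\,G(x-\cdot)\big),\qquad\mathbf D\psi=(\psi/\rho,\nabla\psi).$$
Integration by parts gives, for Lipschitz $\psi$,
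$$\int\mathbf D\phi\cdot\mathbf D\psi=\ell\big(\chi\,(\Phi*\psi)\big).\tag{12}$$
Since $T\rho\ge1/2$,
$$\Sigma:=\int|\mathbf DG|^2=\sum_\omega\frac{\hat\Phi(\omega)^2}{\rho^{-2}+4\pi^2|\omega|^2}\ge c\rho^{2-d}\Lambda_d(M\rho^d).$$

The trigonometric polynomial $|\mathbf DG|^2$ has degree less than $N^{1/d}$ in each variable. Its average over any translate of the grid is therefore $\Sigma$. By Cauchy–Schwarz, $|\mathbf DG|^2\le2^dM\Sigma$ everywhere. Put $I_q=\int|\mathbf D\phi|^q$. Then (11) gives
$$\mathbb EI_2=\|\chi\|^2\Sigma,\qquad\mathbb EI_2^2\le\mathbb EI_4\le C\Sigma^2 .$$
By the Paley–Zygmund and Markov inequalities, $I_2\ge c\Sigma$ and $I_4\le C\Sigma^2$ hold together with probability at least $c$. We work on this event.

Let $E$ be the set where the maximal function of $|\mathbf D\phi|$ exceeds $\lambda$. Then $|E|\le CI_4/\lambda^4$. Off $E$, the function $\phi$ is $C\lambda$-Lipschitz and $|\phi|\le\lambda\rho$. Extend it with the same bounds to a function $\psi$ on the torus. Then $\mathbf D\psi=\mathbf D\phi$ almost everywhere off $E$, and Hölder's inequality gives
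$$\int\mathbf D\phi\cdot\mathbf D\psi\ge I_2-\int_E\big(|\mathbf D\phi|^2+C\lambda|\mathbf D\phi|\big)\ge I_2-CI_4/\lambda^2 .$$
For $\lambda$ a large constant times $\sqrt\Sigma$, the right side is at least $c\Sigma$.

Since $\Phi$ is a probability density, $g=\chi\,(\Phi*\psi)/(C\lambda)$ belongs to $\mathcal L_\rho$. By (12), $\ell(g)\ge c\sqrt\Sigma$. ∎

We can now prove the main result.

**Theorem 1 (Sharp uniform discrepancy principle).** *Let the projection have independent entries with any $1\le s\le N$, or be subsampling. Let $\mathcal E$ be given by (2).*

*(i) For every $u^\dagger\in\mathcal U$, we have $\min\{D,1\}\preceq\mathcal E$. In particular,*
$$\mathbb P(D>\varepsilon)\le(C_q\,\mathcal E/\varepsilon)^q\qquad\text{for all }q\ge1,\ 0<\varepsilon<1 .$$

*(ii) If $u^\dagger$ is regular and $N\ge N_0$, then*
$$\mathbb P\big(D\ge c\min\{\mathcal E,1\}\big)\ge c .$$

*Proof.* (i) We may assume $\mathcal E\le1$. For $u\in\mathcal U$, put $g=w(u^\dagger)-w(u)$ and $r^2=\sigma^2+\|g\|^2$. By Lemma 1, $g/(Cr)\in\mathcal F$. Since $n^{-1/2}\le\mathcal E$, Proposition 1 gives
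$$\big|\|\eta+g\|^2-r^2\big|+\big|\|\eta+g\|_S^2-r^2\big|\le Y\mathcal E r^2\qquad\text{for all }u\in\mathcal U.\tag{13}$$
Hence $\min\{D,1\}\le4Y\mathcal E$.

(ii) We apply Lemma 4 to a multiple of
$$\Delta(z,v)=\frac1n\sum_iW_i,\qquad W_i=X_i(z)X_i(v)-\langle z,v\rangle .$$
Given $z$, the $W_i$ are independent and centred. We drop the row index. Integrating first in $z$, and then using sign and permutation symmetry, gives
$$\mathbb EW^2=\mathbb E\big[|\mu|\,\mu(v^2)\big]-\|v\|^2/N=c_1\|v\|^2,\qquad c_1=\mathbb E|\mu|^2-1/N\in[1/2,C].$$
By Minkowski's integral inequality,
$$\mathbb E_z(\mathbb E_XW^2)^2\le3\big(\mathbb E[|\mu|X(v)^2]\big)^2\le C\|v\|^4 .$$
Khintchine's inequality gives $\mathbb EW^4\le C\,\mathbb E[|\mu|^2\mu(v^2)^2]$.

Write $\mu^j=\mu(\{x_j\})$. Permutation symmetry gives $\mathbb E[|\mu|^2\mu^j\mu^l]\le C/N^2$ for $j\ne l$. Also $\mathbb E[|\mu|^2(\mu^j)^2]\le C/(Nm)$. This is immediate for subsampling, and otherwise follows from the independence of $\mu^j$ and $|\mu|-\mu^j$. Consequently,
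$$n^2\,\mathbb E\Delta(z,v)^4\le\frac{\mathbb EW^4}n+3\,\mathbb E_z(\mathbb E_XW^2)^2\le C\Big(\|v\|^4+\frac{\|v\|^2\|v\|_\infty^2}{nm}\Big).$$
Thus $\ell=\sqrt{n/c_1}\,\Delta(z,\cdot)$ satisfies (11).

Take $B$ and $\theta_0$ from Lemma 2 with $u_0=u^\dagger$. If $M\ge k$, apply Lemma 4 with $\rho=\sigma$. If $M<k$, apply it with $\rho=M^{-1/d}$, multiply the resulting function by $\sigma/\rho$, and use $M\ge n$. In both cases, with probability at least $c$ there is $g\in\mathcal L_\sigma$ with
$$\Delta(\eta,g)\ge c\sigma^2\min\{\mathcal E,1\}.\tag{14}$$
After halving this probability, we may also assume $\|\eta\|\le C\sigma$.

By Lemma 2, both vectors $\eta\pm\theta_0g$ are limits of residuals $y-w(u)$. They therefore satisfy $|\Delta(v,v)|\le D\|v\|^2$. Polarization gives
$$4\theta_0\,\Delta(\eta,g)\le2D\big(\|\eta\|^2+\theta_0^2\|g\|^2\big)\le CD\sigma^2 .$$
Together with (14), this proves (ii). ∎

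**Remark 1.** The lower bound is attained in the direction that matters for Morozov's principle. Suppose $\mathcal E\le1$ and $n\mathcal E^2=k\Lambda_d(M/k)$ exceeds a large constant. By (14), Proposition 1 and Markov's inequality, with probability at least $c$,
$$\Delta(\eta-\theta g,\eta-\theta g)\le\sigma^2\big(Cn^{-1/2}-2c\theta\mathcal E+C\theta^2\mathcal E\big).$$
Take $\theta$ to be a small constant. Lemma 2 then gives $u\in\mathcal U$ with $\tau'(u)\le(1-c\mathcal E)\tau(u)$.

**Remark 2.** Part (i) also holds for subsampling without replacement, the version discussed in [1]. Given $\eta$, the quantity $\sup_u|\,\|\eta+g\|_S^2/r^2-1|$ from (13) is a convex function of $\sum_i\mu_i$. By Hoeffding's comparison [22, Theorem 4], whose proof applies to vectors, sampling without replacement does not increase its moments.

### 3.3 Other theoretical results

One might hope that a different Johnson–Lindenstrauss transform avoids the growth in $N$. For an arbitrary $n\times N$ matrix $S$, put $\|v\|_S^2=|Sv|^2/N$, where $|\cdot|$ is the Euclidean norm, and define $D$ as before.

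**Theorem 2.** *Let $u^\dagger$ be regular.*

*(i) Suppose a random matrix satisfies $\mathbb E\|v\|_S^2=\|v\|^2$ and $\mathbb E\|v\|_S^4\le K\|v\|^4$ for every $v$. If $N\ge\max\{k,N_0\}$, then with probability at least $c_K>0$,*
$$1+D\ge c_K\,\frac kn\,\Lambda_d(N/k).$$

*(ii) For any matrix with $N\ge Cn$, the inequality $D\le1/2$ implies $n\ge c\|\eta\|^{-d}$.*

*Proof.* (i) Let $\gamma\in\mathbb R^n$ be an independent standard Gaussian vector. The functional $\ell(v)=N^{-1/2}\gamma^\top Sv$ satisfies (11) with $M=N$, and $\ell(v)\le|\gamma|\,\|v\|_S$.

Apply Lemma 4 with $\rho=\sigma$, and apply Markov's inequality to $|\gamma|^2$ and $\|\eta\|^2$. With probability at least $c_K$, we have $\|\eta\|\le C\sigma$, and some $g\in\mathcal L_\sigma$ satisfies $\|g\|_S^2\ge c\sigma^2k\Lambda_d(N/k)/n$. The parallelogram identity and Lemma 2 give
$$2\theta_0^2\|g\|_S^2\le\sum_\pm\|\eta\pm\theta_0g\|_S^2\le C(1+D)\sigma^2 .$$

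(ii) Place $2n$ disjoint $1$-Lipschitz cones $\psi_j$ of radius $r=cn^{-1/d}$ in $B$. Since $N\ge Cn$, each satisfies $\|\psi_j\|^2\ge cr^2/n$. A vertex of the polytope
$$\Big\{t\in[-1,1]^{2n}:S\sum_jt_j\psi_j=0\Big\}$$
has at least $n$ coordinates equal to $\pm1$. It gives $g\in\mathcal L_1$ with $Sg=0$ and $\|g\|\ge cr$.

The vectors $\eta$ and $\eta+\theta_0g$ have equal reduced norms. If $D\le1/2$, Lemma 2 implies $\|\eta+\theta_0g\|^2\le3\|\eta\|^2$. Hence $r\le C\|\eta\|$. ∎

Part (i) applies to CountSketch and to the subsampled randomized Hadamard transform, both with $K=3$. Since $\|\eta\|$ concentrates at $\sigma$, part (ii) shows that the order $\sigma^{-d}$ achieved by subsampling is optimal at fixed tolerance.

The loss of uniformity also affects reconstructions. With a fixed number of dense rows, adding data can make the RMA solution forget the data entirely.

**Theorem 3.** *Let $d\in\{2,3\}$. Fix $n$, $\sigma$, $u^\dagger\in\mathcal U$ and a regular prior mean $u_0$. Let the projection have independent entries, and let $N\to\infty$ with $m\to\infty$. All limits below are in probability.*

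*(i) There are $u_N\in\mathcal U$ such that $\|u_N-u_0\|_\infty\to0$ and, with probability tending to one, $\tau'(u_N)=1$.*

*(ii) Fix $\alpha>0$. If $u_N$ minimizes $\tau'(u)+\alpha\|u-u_0\|_{L^2}^2$ over $\mathcal U$ to within $o(1)$, then $u_N\to u_0$ in $L^2$.*

*In both cases, $\tau(u_N)\to1+\sigma^{-2}\|w(u^\dagger)-w(u_0)\|_{L^2}^2$.*

*Proof.* Take $B$ from Lemma 2 for $u_0$. Each row satisfies (11) with $M=m$, because
$$\mathbb EX_i(v)^4\le3\|v\|^4+C\|v\|^2\|v\|_\infty^2/m .$$
Let $g_i$ maximize $X_i$ over $\mathcal L_1$, chosen as a function of row $i$ alone. Lemma 4 gives $\mathbb EX_i(g_i)\ge c\sqrt{\Lambda_d(m)}\to\infty$. Since $|g|\le1$ on $\mathcal L_1$, the Efron–Stein inequality gives $\operatorname{Var}X_i(g_i)\le1$. For $l\ne i$, independence gives $\mathbb EX_l(g_i)^2\le1$.

The matrix $(X_l(g_i))$ is therefore invertible with probability tending to one, and its inverse tends to zero. The numbers $X_l(y-w(u_0))$ are bounded in probability. Hence, for each $t\in\{0,2\}$, some combination $g$ of the $g_i$ has Lipschitz constant tending to zero and satisfies
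$$X_l\big(y-w(u_0)-g\big)=t\sigma\qquad\text{for all }l .$$

Lemma 2 now gives two elements of $\mathcal U$ that tend to $u_0$ in $L^\infty$, with $\tau'$ tending to $0$ and $4$ respectively. Continuity of $\tau'$ on the segment between them proves (i). The first element shows that the infimum in (ii) tends to zero, which proves (ii).

Finally, $u_N\to u_0$ in $L^2$ implies $w(u_N)\to w(u_0)$ in $H^1$, by the energy estimate and dominated convergence. By Lemma 1 the convergence is uniform. The law of large numbers gives the limit of $\tau$. ∎

The limit in Theorem 3 is arbitrarily large for small $\sigma$ whenever $w(u_0)\ne w(u^\dagger)$. Thus the statistical Morozov principle of [1] needs an additional hypothesis when the parameter depends on the projection. Theorem 1 supplies one that involves neither the prior nor the solver.

### 3.4 Data-scalability and cost

Fix a sufficiently small failure probability and let $\varepsilon\le c$. By Theorem 1, the condition $\mathcal E\le c\varepsilon$ is sufficient for $D\le\varepsilon$. For regular $u^\dagger$, the condition $\mathcal E\le C\varepsilon$ is necessary. Solving (2) gives the order of the smallest valid reduced dimension:
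$$n\asymp\begin{cases}\varepsilon^{-2}\sigma^{-1},&d=1,\\[2pt](\varepsilon\sigma)^{-2}\log\big(e\min\{N\sigma^2,\ m\varepsilon^{-2}\}\big),&d=2,\\[2pt]\min\big\{(\varepsilon\sigma)^{-2}N^{1/3},\ (\varepsilon\sigma)^{-3}m^{1/2}\big\},&d=3.\end{cases}$$
This holds when $N\ge k$ and the right side is at most $cN$. It is the table of Section 1. In two and three dimensions, the uniform guarantee is data-scalable **if and only if the mean number of nonzero entries per row stays bounded**.

The work estimate in [1] is $O(n)$ PDE solves per Newton step. In three dimensions, at fixed $\varepsilon$ and $\sigma$, the uniform guarantee turns this estimate into $O(N^{1/3})$ for any fixed distribution of entries. With $s$ proportional to $N$, it becomes $O(1)$.

The comparison of distributions in [1, Tables 2 and 3] uses $s\le100$ and $n\ge50$. There $M\ge N/2$, so those experiments do not enter the range where sparsity changes the order of $\mathcal E$.

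## 4. Conclusions and future work

For the heat conduction problem, the order of the uniform error of the randomized misfit depends on the projection through two numbers: how many rows it has and how many data it reads. In two and three dimensions the error increases with the second number. The requirement to preserve the length of every vector, in the sense of Theorem 2(i), is itself incompatible with uniform data-scalability.

The upper bounds cover every reconstruction in $\mathcal U$. The lower bounds use conductivities that may oscillate below the observation scale. A smoothing prior, such as the one used in the experiments of [1], can exclude them, so those experiments are not contradicted. The constants have not been estimated, and no numerical comparison is claimed.

Three questions remain open here. The first is how much prior smoothness restores data-scalability for dense projections. The second is the sharp law for surface observations. The third is whether the polynomial failure probabilities in Theorem 1(i) can be made exponential.

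## References

[1] E. B. Le, A. Myers, T. Bui-Thanh and Q. P. Nguyen, A data-scalable randomized misfit approach for solving large-scale PDE-constrained inverse problems, arXiv:1603.01562.

[2] K. Chen, Q. Li, K. Newton and S. J. Wright, Structured random sketching for PDE inverse problems, arXiv:1909.11290.

[3] R. Jin, Q. Li, A. Nair and S. Stechmann, Unique reconstruction for discretized inverse problems: a random sketching approach via subsampling, arXiv:2403.05935.

[4] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.

[5] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317, Springer, 1988.

[6] J. Bourgain, S. Dirksen and J. Nelson, Toward a unified theory of sparse dimensionality reduction in Euclidean space, *Geom. Funct. Anal.* 25 (2015).

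[7] Y. Plan and R. Vershynin, Random matrices acting on sets: independent columns, arXiv:2502.16827.

[8] K. Tikhomirov, Level-set entropy and sparse randomized embeddings, arXiv:2607.23017.

[9] A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, Random sections of ellipsoids and the power of random information, arXiv:1901.06639.

[10] D. Krieg and M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, *IMA J. Numer. Anal.* 44 (2024).

[11] A. Marino and S. Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$, *Ann. Scuola Norm. Sup. Pisa* 23 (1969).

[12] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984).

[13] L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, *Probab. Theory Related Fields* 173 (2019).

[14] N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, *Electron. J. Probab.* 29 (2024).

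[15] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* 22 (1994).

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[18] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[19] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[20] N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, *Ann. Scuola Norm. Sup. Pisa* 17 (1963).

[21] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, 2002.

[22] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
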